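# The width of test inversion bands under a binding monotonicity restriction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Freyberger and Reeves (2018) obtain uniform confidence bands by inverting a sup-$t$ test based on a shape restricted estimator. They conjecture that, under monotonicity, these bands shrink faster than unrestricted bands when the true function is constant. We show that this can fail under the assumptions of their coverage theorem. Our setting is the homoskedastic nonparametric instrumental variables model, mildly ill-posed of degree $a$, estimated with $K\to\infty$ splines on dyadic knots, where $K^{2a+2}/n\to0$. For every $a>1$ we construct a fixed distribution with a constant true function for which the restricted band is *wider* at every point, by a factor of order $K^{(2a+1)/(4a+4)}/\sqrt{\log K}$. This is the exact worst case order at constant functions. If the test and the band are confined to an interior interval, the exact worst case order is $\sqrt{K/\log K}$. In the other direction, for every $a\ge0$, every true function, and every weight matrix, the restricted band is narrower by at most a factor of order $\sqrt{\log K}$. This gain is attained at constant functions in regression with piecewise constant splines.

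Keywords: Monotonicity, uniform confidence bands, nonparametric instrumental variables, lower bounds.

## 1 Introduction

Nonparametric instrumental variables (NPIV) estimates are often imprecise, and monotonicity is a natural way to stabilize them. The restriction is especially useful when the true function is flat. Chetverikov and Wilhelm (2017) show that, with a monotone instrument, the restricted estimator then converges at a rate that does not depend on the ill-posedness. One would like the confidence band reported with this estimator to share the improvement.

Freyberger and Reeves (2018), henceforth FR, propose a band for this purpose. They test each monotone candidate function by comparing its studentized sup-distance from the restricted estimator with a critical value simulated under that candidate. The band is the envelope of the accepted candidates. It is uniformly valid and never empty, and in their simulations it is much narrower than the unrestricted band. In their Sections 6 and 8, FR suggest that it converges at a faster rate when the true function is constant. They leave this open, together with the choice of the weight matrix.

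In this paper we bound how much the method can gain or lose. We consider $K$ splines on dyadic knots, homoskedastic errors, and designs that are mildly ill-posed of degree $a$, with $K\to\infty$ and $K^{2a+2}/n\to0$. The width of the unrestricted band is then of order $\sqrt{\log K}$ pointwise standard errors.

The main result is a counterexample. For every $a>1$ and every spline degree there is a fixed distribution, with a constant true function, for which the width of the restricted band is of order $K^{(2a+1)/(4a+4)}$ standard errors at every point. Imposing the restriction thus makes the band polynomially wider. Yet the restricted estimator in the same example has a uniform error that is negligible relative to one standard error. We prove a matching upper bound at constant functions, so the exponent is sharp. Trimming the endpoints of the support raises the sharp exponent to $1/2$.

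We also prove a lower bound for all $a\ge0$, all true functions, and all weight matrices. The width is at least a constant multiple of the unrestricted standard error, so the method cannot remove any power of $K$ from the rate. At constant functions, regression with piecewise constant splines attains this bound. Finally, we show that for $a>0$ both lower bounds are due to the test, because one additional quadratic constraint avoids them at interior points.

The closest earlier results on harmful effects of correct restrictions concern estimation in fixed dimension. Shinozaki and Chang (1999) and Freyberger and Kappenberg (2026) show that restricted Gaussian maximum likelihood can have larger risk than unrestricted estimation, and the latter paper studies the choice of the weight matrix. In our example the estimator performs well at the truth. The band is wide because the estimator performs badly at other, false, candidates.

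Other constructions behave differently. Dümbgen (2003) gives adaptive bands and lower bounds for all valid bands in direct regression. Monotonizing an unrestricted band, as in Chernozhukov, Fernández-Val, and Galichon (2009), does not increase its average width. Chiang, Kato, Sasaki, and Ura (2021) obtain restricted bands from linear programs, and Chen and Christensen (2018) study unrestricted NPIV bands. We are not aware of earlier rates for the FR band when the restrictions bind. Our proofs use two point comparisons in the spirit of Low (1997) and the degrees of freedom formula of Meyer and Woodroofe (2000).

**Outline:** Section 2 explains the mechanism. Section 3 defines the bands and states the general bounds. Section 4 treats regression, and Section 5 contains the counterexample. All proofs are in the appendix.

**Notation:** $\|\cdot\|_p$ is the $L^p[0,1]$ norm and $\langle\cdot,\cdot\rangle_2$ is the $L^2$ inner product. $\mathrm{TV}(h)$ is the total variation of $h$, and $\mathrm{osc}(h)=\sup h-\inf h$. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide positive constants that do not depend on $n$, $K$, $x$, or the data. We abbreviate "with probability approaching 1" by wpa1.

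## 2 Illustrative example

Let $y\sim N(\theta,I_K)$ with $\theta_1\le\dots\le\theta_K$, and let $\hat\theta_r$ be the isotonic estimator. The FR confidence set contains the ordered vectors $\theta$ with $\max_k|\hat\theta_{r,k}-\theta_k|\le c(\theta)$, where $c(\theta)$ is the $1-\alpha$ quantile of the left side under $\theta$. Suppose that $\alpha<1/2$ and that we observe $\hat\theta_r=0$.

Take $\theta^0=0$ and $\theta^1=(0,\dots,0,t)'$ with $t=1-2\alpha$. The two distributions of $y$ have total variation distance below $1-2\alpha$. The acceptance regions therefore intersect, and the triangle inequality gives
$$c(\theta^0)+c(\theta^1)\ge t.$$
Adding a constant to $\theta$ does not change $c(\theta)$. If $c(\theta^0)\ge t/4$, then $\theta^0+u$ is accepted for all $|u|\le t/4$. Otherwise $c(\theta^1)\ge3t/4$, and $\theta^1-t/2+u$ is accepted for all $|u|\le t/4$. In both cases the band has width at least $t/2$ in *every* coordinate. Uncertainty about one endpoint spreads to the whole band.

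The argument only requires that the *estimator* behaves similarly under the two candidates. The data may distinguish them perfectly well. The counterexample exploits this difference to make $t$ polynomially large.

## 3 General setup

We observe a sample $\{Y_i,X_i,Z_i\}_{i=1}^n$ from
$$Y=g_0(X)+U,\qquad E(U\mid Z)=0,$$
where $X,Z\in[0,1]$ and $g_0$ is nondecreasing. Fix $\alpha\in(0,1/2)$. The band is computed on a set $\mathcal X$, which is either $[0,1]$ (the *full* case) or $[x_1,x_2]$ with $0<x_1<x_2<1$ (the *trimmed* case).

Fix a degree $r\ge0$. For $l\ge1$ let $V_l$ be the space of splines of degree $r$ with simple knots at the multiples of $2^{-l}$, and let $V_0$ be the constants. Let $\mathcal C_l\subset V_l$ be the cone of splines with nondecreasing B-spline coefficients. For $r\le2$, which includes the splines used by FR, this is exactly the set of nondecreasing splines. We use $V_j$, of dimension $K=2^j+r$, for both the regressor and the instrument. The restricted parameter space is $\Theta_R=\mathcal C_j$.

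Let $\Pi_Z$ be the $n\times n$ projection onto the columns of the instrument matrix. For $h\in V_j$ write $h(\mathbf X)=(h(X_1),\dots,h(X_n))'$ and define
$$\|h\|_{\hat\Omega}^2=n^{-1}h(\mathbf X)'\Pi_Zh(\mathbf X).$$
The population version $\|h\|_\Omega$ is the root mean square of the projection of $h(X)$ onto $\{f(Z):f\in V_j\}$.

Let $\hat\theta_{ur}\in V_j$ be the two stage least squares estimator, with mean squared residual $\hat\sigma_U^2$. Its standard error at $x$ is
$$se(x)=\hat\sigma_U\,\sigma(x)/\sqrt n,\qquad \sigma(x)=\sup\{h(x):h\in V_j,\ \|h\|_{\hat\Omega}\le1\}.$$
The restricted estimator is $\hat\theta_r=\Pi(\hat\theta_{ur})$, where $\Pi$ is the projection onto $\Theta_R$ in $\|\cdot\|_{\hat\Omega}$.

Given the data, let $\xi$ be a standard Gaussian vector in $(V_j,\|\cdot\|_{\hat\Omega})$. For $\theta\in\Theta_R$ let $c(\theta)$ be the conditional $1-\alpha$ quantile of
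$$\sup_{x\in\mathcal X}\frac{|\Pi(\theta+\hat\sigma_U\xi/\sqrt n)(x)-\theta(x)|}{se(x)}.$$
The confidence set in Section 5 of FR is
$$CI=\Big\{\theta\in\Theta_R:\ \sup_{x\in\mathcal X}|\hat\theta_r(x)-\theta(x)|/se(x)\le c(\theta)\Big\},$$
and their band has width
$$W_r(x)=\sup_{\theta\in CI}\theta(x)-\inf_{\theta\in CI}\theta(x).$$
The unrestricted band has width $W_{ur}(x)=2c_{ur}\,se(x)$, where $c_{ur}$ is the $1-\alpha$ quantile of $\sup_{\mathcal X}|\xi|/\sigma$. If $\hat\sigma_U=0$, both widths are set to zero.

### 3.1 Assumptions and general bounds

Let $P_l$ be the $L^2[0,1]$ projection onto $V_l$. Put $Q_0=P_0$ and $Q_l=P_l-P_{l-1}$, and define
$$|h|_a^2=\sum_{l\ge0}2^{-2al}\|Q_lh\|_2^2 .$$

**Assumption 1.** The sample is iid. The marginal densities of $X$ and $Z$ are bounded and bounded away from zero, and $E(U^2\mid Z)=\sigma_U^2\in(0,\infty)$.

**Assumption 2.** There are $a\ge0$ and $A<\infty$ such that $A^{-1}|h|_a\le\|h\|_\Omega\le A|h|_a$ for all $j\ge1$ and $h\in V_j$.

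**Assumption 3.** $K\to\infty$ and $K^{2a+2}/n\to0$.

Assumption 2 is a sieve version of the link condition of Chen and Reiss (2011). It says that the instrument damps oscillations of frequency $k$ by about $k^{-a}$. Regression corresponds to $a=0$. Assumption 3 is weaker than the rate condition in Theorem 5 of FR, which here requires $K^{12a+5}/n\to0$.

Under these assumptions, Lemma 2 shows that wpa1
$$se(x)\asymp\hat\sigma_UK^{a+1/2}/\sqrt n\quad\text{and}\quad W_{ur}(x)\asymp\sqrt{\log K}\,se(x)\qquad\text{for all }x\in\mathcal X. \tag{1}$$

**Theorem 1.** *Suppose Assumptions 1–3 hold. Then, for any $g_0$, wpa1*
$$W_r(x)\gtrsim se(x)\asymp W_{ur}(x)/\sqrt{\log K}\qquad\text{for all }x\in\mathcal X.$$
*The same bound holds if $\Pi$ is replaced, in the estimator and the critical values, by any measurable map from $V_j$ to $\Theta_R$ that commutes with adding constants.*

The second part covers projections under all positive definite weight matrices, including data dependent ones. No such choice can gain more than $\sqrt{\log K}$.

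For the upper bound, define
$$J=K^\kappa,\qquad \kappa=\frac{2a+1}{2a+2}\ \text{ in the full case},\qquad \kappa=1\ \text{ in the trimmed case}.$$

**Theorem 2.** *Suppose Assumptions 1–3 hold with $a>1$, and $g_0$ is constant. Then wpa1*
$$W_r(x)\lesssim\sqrt J\,se(x)\qquad\text{for all }x\in\mathcal X.$$

The next two sections give designs that attain these bounds.

## 4 Conditional mean estimation

When $Z=X$ and $r=0$, the restricted estimator is a weighted isotonic regression of cell means. Assumption 2 then follows from Assumption 1, with $a=0$.

**Theorem 3.** *Suppose $Z=X$, $r=0$, Assumptions 1 and 3 hold with $a=0$, and $g_0$ is constant. Then*
$$\sup_{x\in\mathcal X}W_r(x)/se(x)=O_p(1).$$

Together with Theorem 1, this shows that $W_r/W_{ur}$ has exact order $1/\sqrt{\log K}$ in probability. The conjecture of FR is therefore true in this case, by a logarithmic margin.

## 5 Instrumental variables estimation

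### 5.1 A counterexample

**Theorem 4.** *Let $r\ge0$ and $a>1$, and let $\mathcal X$ be full or trimmed. There is a joint density $f_{XZ}$, depending only on $(r,a,\mathcal X)$, with the following properties.*

1. *It has uniform marginals, takes values in $[1/2,3/2]$, and satisfies Assumption 2.*

2. *If $r\ge1$ and $a>2$, the instrument is strictly monotone: for all $x$ and all $z<z'$,*
$$F_{X|Z}(x\mid z)-F_{X|Z}(x\mid z')\ge(z'-z)\,x(1-x)/4.$$

3. *If Assumptions 1 and 3 hold and $g_0$ is constant, then wpa1*
$$\frac{W_r(x)}{W_{ur}(x)}\asymp\sqrt{\frac{J}{\log K}}\qquad\text{for all }x\in\mathcal X,$$
*while $\|\hat\theta_r-g_0\|_1=O_p(\sqrt{K/n})$ and $\sup_x|\hat\theta_r(x)-g_0(x)|/se(x)=o_p(1)$.*

To complete the example, take $g_0=0$ and $U=\Phi^{-1}(F_{X|Z}(X\mid Z))$. Then $U$ is standard normal and independent of $Z$, and $X$ is endogenous. All five conditions in Theorem 5 of FR hold if $K^{12a+5}/n\to0$. For $r\ge1$ and $a>2$, the monotone instrument assumption of Chetverikov and Wilhelm (2017) holds as well.

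The construction pairs a narrow spike at the end of $\mathcal X$ with an oscillation of frequency $J$ elsewhere. We choose the design so that the conditional mean of their sum $v$ is a pure oscillation. The spike leaves no trace of its own in the reduced form.

We then take two monotone candidates that differ by a small multiple of $\sqrt J\,v$. Under either one, the restricted estimator typically increases at only a small multiple of $J$ locations. Such functions are almost orthogonal to $v$ in the geometry of the estimator. Hence the estimator hardly moves between the candidates, although they differ at the endpoint by order $\sqrt J$ standard errors. The argument of Section 2 then applies.

**Remark 1.** FR also consider adding a sequence $\varepsilon_n\to0$ to the critical values, in order to avoid an anti-concentration assumption. Theorems 1–4 hold for that version too. The addition only enlarges $CI$, and it is absorbed by the constants in the upper bounds.

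### 5.2 A modified confidence set

The set $CI$ can contain candidates that fit the moment conditions very badly. They are excluded by
$$CI^*=\Big\{\theta\in CI:\ \|\theta-\hat\theta_r\|_{\hat\Omega}\le\hat\sigma_U\sqrt{K\log K/n}\Big\}.$$
This set contains $\hat\theta_r$, and its band has width $W^*\le W_r$.

**Proposition 1.** *Suppose Assumptions 1–3 hold. If $\theta_0\in\Theta_R$ satisfies $\|g_0-\theta_0\|_\infty=O(\sqrt{K/n})$, then $P(\theta_0\in CI\setminus CI^*)\to0$. If $g_0$ is constant, then*
$$\sup_{x\in\mathcal X}\ \min(x,1-x)\,W^*(x)=O_p\big(\sqrt{K\log K/n}\big).$$

The modification costs no coverage of $\theta_0$ in the limit. For $a>0$ it improves on the lower bound of Theorem 1 at interior points by a factor of at least $K^a/\sqrt{\log K}$. The proposition is a simple confidence set analogue of the error bound of Chetverikov and Wilhelm (2017), and we do not claim that its rate is optimal.

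## 6 Conclusion

In the spline setting of this paper, inverting the restricted sup-$t$ test gains at most a factor $\sqrt{\log K}$. For $a>1$ it can lose a power of $K$ even when every restriction binds, and we have determined that power. The reason is that the width depends on the accuracy of the estimator at all candidates, and not only at the true function.

Several questions remain. Our results do not cover polynomial bases or severely ill-posed designs, such as the Gaussian NPIV design simulated by FR. They are also asymptotic, and so do not conflict with the gains that FR report for small $K$. Finally, we have shown that Theorem 1 is attained for $a=0$, but we do not know whether some design attains it for each $a>0$.

## A Useful lemmas

Let $B_{l,p}$ be the B-splines of $V_l$, normalized to sum to one, with $B_{0,1}=1$. Put $I_{l,p}=\sum_{q\ge p}B_{l,q}$. For $p\ge2$, the function $I_{l,p}$ increases from 0 to 1 on an interval of length at most $r2^{-l}$ and is constant on either side. These functions and the constants generate $\mathcal C_l$. Knot insertion gives $\mathcal C_l\subset\mathcal C_{l+1}$.

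We use two standard facts, with constants depending only on $r$. First,
$$\Big\|\sum_p\beta_pB_{l,p}\Big\|_q\asymp2^{-l/q}\|\beta\|_{\ell^q},\qquad 1\le q\le\infty$$
(de Boor 2001). Second, $P_l$ is uniformly bounded on $L^\infty$ (de Boor 1976), and hence on $L^1$ by duality. These facts have the following consequences, where $C_r$ denotes constants depending only on $r$.

**(S1)** For $f\in V_l$ we have $\|f\|_\infty\lesssim2^{l/2}\|f\|_2$ and $\|f\|_\infty\lesssim2^l\|f\|_1$. If $r\ge1$, the Lipschitz constant of $f$ is $\lesssim2^l\|f\|_\infty$. The integral kernel of $Q_l$ is bounded by $C_r2^l$.

**(S2)** For $l\ge1$, $\|Q_lh\|_1\lesssim2^{-l}\mathrm{TV}(h)$. Indeed, take a point $u_p$ in the support of each $B_{l-1,p}$. The spline $\sum_ph(u_p)B_{l-1,p}$ is within $C_r2^{-l}\mathrm{TV}(h)$ of $h$ in $L^1$, and $Q_l$ annihilates it.

**(S3)** Every $f\in V_l$ equals $f^+-f^-$ with $f^\pm\in\mathcal C_l$ and $\|f^\pm\|_\infty\le C_r2^l\|f\|_1$. To see this, write $B_{l,p}=I_{l,p}-I_{l,p+1}$ and collect terms by sign. The functions $f^+$ and $f^-$ equal the same constant to the right of all B-splines that appear in $f$.

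**(S4)** For $l\ge2$, any block of $2r+1$ consecutive cells of level $l-1$ supports a function $\psi$ in the range of $Q_l$ with $\|\psi\|_2=1$. The block supports at least $3r+2$ B-splines of level $l$, while only $3r+1$ of level $l-1$ are nonzero on it. Some nonzero combination of the former is therefore orthogonal to $V_{l-1}$.

**Spikes.** Let $x_2$ be the right endpoint of $\mathcal X$, and let $b_i$ be the sum of the B-splines of level $i$ that are positive at $x_2$. Then $0\le b_i\le1=b_i(x_2)$, and the support of $b_i$ has length $\lesssim2^{-i}$. Moreover, $b_i=I_{i,p}-I_{i,p'}$, where $I_{i,p'}$ vanishes on $[0,x_2]$. For integers $i>m\ge1$ let
$$e_i=b_i-P_{i-m}b_i .$$
Only the levels $i-m+1,\dots,i$ appear in $e_i$, so
$$|e_i|_a\le C_r2^{am}2^{-i(a+1/2)}. \tag{2}$$
Applying (S3) to $P_{i-m}b_i$ gives $e_i=e_i^+-e_i^-$ with $e_i^\pm\in\mathcal C_i$, $\|e_i^\pm\|_\infty\le C_r$, and
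$$\sup_{\mathcal X}|e_i^-|+\sup_{\mathcal X}|e_i^+-b_i|\le C_r2^{-m}. \tag{3}$$

From now on $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $\hat\Omega$. Put
$$s=K^{a+1/2},\qquad \omega_n=\sup_{h\in V_j\setminus\{0\}}\big|\|h\|^2/\|h\|_\Omega^2-1\big| .$$

**Lemma 1.** *Under Assumptions 1–3, $\omega_n=o_p(1)$. If $\theta_0\in\Theta_R$ and $\|g_0-\theta_0\|_\infty=O(\sqrt{K/n})$, then $\|\hat\theta_r-\theta_0\|=O_p(\sqrt{K/n})$ and $\hat\sigma_U\to_p\sigma_U$.*

*Proof.* Let $p(\cdot)$ be an orthonormal basis of $V_j$, and let $G=E\,p(Z)p(Z)'$ and $\Psi=E\,p(Z)p(X)'$. Since $p(x)'p(x)\lesssim K$, both sample versions have Frobenius error $O_p(K/\sqrt n)$. The eigenvalues of $G$ are bounded and bounded away from zero.

If $h$ has coefficients $\beta$, then $\|h\|_\Omega$ is the Euclidean length of $G^{-1/2}\Psi\beta$, and $\|h\|$ is its sample version. The length of $\beta$ is $\|h\|_2\lesssim K^a\|h\|_\Omega$. Hence $\omega_n=O_p(K^{a+1}/\sqrt n)=o_p(1)$.

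Next, $E(\mathbf U'\Pi_Z\mathbf U)\le\sigma_U^2K$ and $\Pi$ is nonexpansive, so
$$\|\hat\theta_r-\theta_0\|\le\|\hat\theta_{ur}-\theta_0\|\le(\mathbf U'\Pi_Z\mathbf U/n)^{1/2}+\|g_0-\theta_0\|_\infty=O_p(\sqrt{K/n}).$$
By (S1), $\|\hat\theta_{ur}-g_0\|_\infty=O_p(s\sqrt{K/n})=o_p(1)$. The law of large numbers now gives $\hat\sigma_U\to_p\sigma_U$. □

All remaining arguments take place for large $K$ and on the event $\omega_n\le1/2$, where $\|h\|\asymp|h|_a$ on $V_j$. The symbols $P^*$ and $E^*$ refer to simulation randomness given the data.

**Lemma 2.**

*(i) There are $\sigma_-\asymp s$ and $\sigma_+\asymp s$ such that $\sigma_-\le\sigma(x)\le\sigma_+$ on $[0,1]$. The ratio $R=\sigma_+/\sigma_-$ depends only on $(r,a,A)$.*

*(ii) $c_{ur}\asymp\sqrt{\log K}$.*

*(iii) $\|h\|_1\lesssim\|h\|$ for all nondecreasing $h\in V_j$.*

*Proof.* (i) By (S1), $\|h\|_\infty\lesssim\sqrt K\|h\|_2\lesssim s\|h\|$. For the lower bound, form $e_j$ with $x$ in place of $x_2$. Choose $m$, depending only on $r$, so that $\|P_{j-m}b_j\|_\infty\le1/2$. Then $e_j(x)\ge1/2$, and $\|e_j\|\lesssim1/s$ by (2).

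(ii) Each B-spline coefficient of $h\in V_j$ is $\lesssim\|h\|_\infty\lesssim s\|h\|$ in absolute value. The $K$ coefficients of $\xi$ therefore have standard deviation $\lesssim s$, and a union bound gives the upper bound.

By (S4), the range of $Q_j$ contains $\asymp K$ unit functions $\psi_p$ with disjoint supports in $\mathcal X$. For any $\psi$ in their span,
$$\mathrm{Var}^*\langle\xi,\psi\rangle_2\ge\|\psi\|_2^4/\|\psi\|^2\gtrsim K^{2a}\|\psi\|_2^2.$$
By Anderson's inequality, the median of $\max_p|\langle\xi,\psi_p\rangle_2|$ is $\gtrsim K^a\sqrt{\log K}$. The lower bound follows from $|\langle\xi,\psi_p\rangle_2|\lesssim K^{-1/2}\sup_{\mathcal X}|\xi|$.

(iii) Let $\varphi$ be the projection of $x-1/2$ onto $V_1$. It equals $x-1/2$ if $r\ge1$ and takes the values $\pm1/4$ if $r=0$. In both cases $\int_0^1\varphi=0$ and $\int_u^1\varphi\ge u(1-u)/4$. Writing $h$ as a constant plus a mixture of steps gives
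$$\|h-P_0h\|_1\le\int2u(1-u)\,dh(u)\le8\langle h,\varphi\rangle_2.$$
Thus $\|h\|_1\lesssim\|P_1h\|_2\lesssim|h|_a$. □

Suppose $g_0$ is constant. Then $\hat\theta_r-g_0$ is nondecreasing, and Lemmas 1 and 2 with (S1) give
$$\|\hat\theta_r-g_0\|_1=O_p(\sqrt{K/n}),\qquad \sup_x|\hat\theta_r(x)-g_0(x)|/se(x)=O_p(K^{1-a}). \tag{4}$$

Because $\Theta_R$ is a cone, we may measure all functions in units of $\hat\sigma_U/\sqrt n$. We do so from here on, unless stated otherwise. Then $se(x)=\sigma(x)$. If $a>1$ and $g_0$ is constant, (4) implies
$$\mathrm{osc}(\hat\theta_r)\le s\quad\text{wpa1}. \tag{5}$$

Define the seminorms
$$N(h)=\sup_{x\in\mathcal X}|h(x)|/\sigma(x),\qquad d(h)=\min_{u\in\mathbb R}N(h+u).$$
They satisfy $d(h)\le N(h)\le\|h\|$. The critical value $c(\theta)$ is the $1-\alpha$ quantile of $N(h_\theta)$, where $h_\theta=\Pi(\theta+\xi)-\theta$. Finally, let
$$\Delta=\sup_{\theta\in\Theta_R}\{c(\theta)-d(\theta-\hat\theta_r)\},\qquad \eta=\frac1{4R(R+1)}.$$

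**Lemma 3.** *Let $\Pi:V_j\to\Theta_R$ be any measurable map that commutes with adding constants.*

*(i) $W_r(x)\ge2\sigma_-\Delta$ for all $x\in\mathcal X$.*

*(ii) Let $f_0,f_1\in\Theta_R$, $t>0$, and $i\le j$ satisfy*
$$\sup_{\mathcal X}|f_0|+\sup_{\mathcal X}|f_1-tb_i|\le\eta t. \tag{6}$$
*For $k=0,1$ put $\theta^k=\hat\theta_r+f_k$, and let $y_k$ be distributed as $\theta^k+\xi$. If some coupling satisfies $P^*\{N(\Pi y_1-\Pi y_0)>\rho\}<1-2\alpha$, then*
$$2\Delta\ge\frac{t}{2(R+1)\sigma_+}-\rho .$$

*Proof.* (i) Fix $\theta$, and let $u_0$ attain the minimum in $d(\theta-\hat\theta_r)$. Since $c$ is invariant to adding constants, $\theta+u_0+u\in CI$ whenever $|u|\le\sigma_-\{c(\theta)-d(\theta-\hat\theta_r)\}$.

(ii) With positive probability, $N(\Pi y_1-\Pi y_0)\le\rho$ and $N(\Pi y_k-\theta^k)\le c(\theta^k)$ for both $k$. Hence $c(\theta^0)+c(\theta^1)\ge N(f_1-f_0)-\rho$. Using (6),
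$$2\Delta\ge N(f_1-f_0)-d(f_0)-d(f_1)-\rho\ge t\{N(b_i)-d(b_i)\}-2\eta t/\sigma_--\rho .$$
Let $\mu=\sup_{\mathcal X}b_i/(\sigma+\sigma_-)$. Since $b_i\ge0$, we have $|b_i-\mu\sigma_-|\le\mu\sigma$ on $\mathcal X$. Therefore $d(b_i)\le\mu\le N(b_i)R/(R+1)$. As $N(b_i)\ge1/\sigma_+$, it follows that
$$N(b_i)-d(b_i)\ge\frac1{(R+1)\sigma_+}.$$
The definition of $\eta$ completes the proof. □

When $\Pi$ is the projection, $\theta$ and $\theta+h_\theta$ are both nondecreasing. This and the variational inequality for $\Pi$ give
$$\|h_\theta\|^2\le\langle\xi,h_\theta\rangle,\qquad \mathrm{TV}(h_\theta)\le2\,\mathrm{osc}(\theta)+2\|h_\theta\|_\infty. \tag{7}$$
The next lemma uses a standard thresholding argument for bounded variation classes.

**Lemma 4.** *Let $\Pi$ be the projection. For all $\theta\in\Theta_R$ and $D\ge1$,*
$$E^*\langle\xi,h_\theta\rangle\lesssim D+D^{-a-1/2}E^*\mathrm{TV}(h_\theta),$$
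*with a constant that does not depend on $\theta$ or $D$.*

*Proof.* Let $\nu_l=2^{-l(a+1/2)}$. For $h\in V_j$ write $Q_lh=\nu_l^{-1}\sum_pz_{l,p}B_{l,p}$. Then
$$\langle\xi,h\rangle=\sum_{l\le j}\sum_pz_{l,p}G_{l,p},\qquad G_{l,p}=\nu_l^{-1}\langle\xi,Q_lB_{l,p}\rangle .$$
The $G_{l,p}$ are centered normal with bounded variances. By B-spline stability and (S2),
$$\sum_{l,p}z_{l,p}^2\lesssim\|h\|^2,\qquad \sum_p|z_{l,p}|\lesssim\nu_l\mathrm{TV}(h)\quad(l\ge1).$$
Set $\tau_l=(l-\lceil\log_2D\rceil)_+$ and use $zG\le\tau_l|z|+|z|(|G|-\tau_l)_+$. Since $\sum_l\tau_l\nu_l\lesssim D^{-a-1/2}$, we obtain, simultaneously for all $h$,
$$\langle\xi,h\rangle\le\tfrac12\|h\|^2+CD^{-a-1/2}\mathrm{TV}(h)+C\sum_{l,p}(|G_{l,p}|-\tau_l)_+^2.$$
The last sum has expectation $\lesssim\sum_l2^le^{-\tau_l^2/C}\lesssim D$. Now take $h=h_\theta$ and use the first inequality in (7). □

## B Proofs of Theorems 1–3 and Proposition 1

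*Proof of Theorem 1.* Fix $m$ so that the right side of (3) is at most $\eta$. Let $t=(1-2\alpha)/\|e_j\|$, which is $\gtrsim s$ by (2). Then $f_0=te_j^-$ and $f_1=te_j^+$ satisfy (6).

The laws of $y_0$ and $y_1$ have total variation distance at most $\|te_j\|/\sqrt{2\pi}<1-2\alpha$. A maximal coupling thus satisfies the condition of Lemma 3(ii) with $\rho=0$. Hence $\Delta\gtrsim1$. Lemma 3(i) and (1) give the result. □

*Proof of Theorem 2.* In the trimmed case, $N(h_\theta)\le\|h_\theta\|\le\|\xi\|$. Markov's inequality gives $c(\theta)\le\sqrt{K/\alpha}$ for all $\theta$, which suffices.

In the full case $s=J^{a+1}$, and $\|h_\theta\|_\infty\lesssim s\|h_\theta\|$. Lemma 4 with $D=J$ and (7) yield
$$E^*\|h_\theta\|^2\lesssim J+\sqrt J\,\mathrm{osc}(\theta)/s+\sqrt J\,E^*\|h_\theta\|.$$
Absorbing the last term and applying Markov's inequality, we get
$$c(\theta)^2\lesssim J+\sqrt J\,\mathrm{osc}(\theta)/s.$$
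Let $\theta\in CI$ and $t=N(\theta-\hat\theta_r)\le c(\theta)$. On the event (5), $\mathrm{osc}(\theta)\lesssim s(1+t)$. Thus $t^2\lesssim J+\sqrt J(1+t)$, and so $t\lesssim\sqrt J$. □

*Proof of Theorem 3.* Index functions by their values on the $K$ cells. The cell counts satisfy $n_k\asymp n/K$ because $\omega_n\le1/2$. The $\xi_k$ are independent $N(0,n/n_k)$, and $s=\sqrt K$.

Let $\bar\xi_{p:q}$ be the count-weighted average of $\xi$ over cells $p,\dots,q$. The min-max formula for isotonic regression (Robertson, Wright, and Dykstra 1988, Section 1.4) and the monotonicity of $\theta$ give
$$\min_{q\ge k}\bar\xi_{k:q}\le h_{\theta,k}\le\max_{p\le k}\bar\xi_{p:k}.$$
An average over $L$ cells has variance $\lesssim s^2/L$. A union bound over $L$ gives $P^*(|h_{\theta,k}|>us)\le Ce^{-u^2/C}$ for $u\ge1$.

Let $\mathrm{osc}_{\mathcal X}$ denote oscillation over $\mathcal X$. Split the cells meeting $\mathcal X$ into at most $1+\mathrm{osc}_{\mathcal X}(\theta)/s$ runs on which $\theta$ varies by at most $s$. Since $\theta+h_\theta$ is monotone, $|h_\theta|$ on a run exceeds its maximum over the two end cells by at most $s$. Therefore
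$$c(\theta)^2\lesssim\log\big(2+\mathrm{osc}_{\mathcal X}(\theta)/s\big).$$

In original units, the first value of $\hat\theta_r-g_0$ is an average of the $U_i$ over the first $p$ cells, for some $p$. By the Hájek–Rényi inequality, conditionally on the regressors, it exceeds $u$ in absolute value with probability at most
$$\frac{\sigma_U^2}{u^2}\sum_p\frac{n_p}{(n_1+\dots+n_p)^2}\lesssim\frac{K}{nu^2}.$$
The same bound holds for the last value. Hence $\mathrm{osc}(\hat\theta_r)/s=O_p(1)$ in the rescaled units.

For $\theta\in CI$, the number $t=N(\theta-\hat\theta_r)$ satisfies $t^2\lesssim\log(2+t+\mathrm{osc}(\hat\theta_r)/s)$. Its supremum over $CI$ is therefore $O_p(1)$. □

*Proof of Proposition 1.* We use original units. The first claim follows from Lemma 1 because $\log K\to\infty$.

If $g_0$ is constant and $\theta\in CI^*$, then $h=\theta-g_0$ is nondecreasing, and $\|h\|=O_p(\sqrt{K\log K/n})$ uniformly over $CI^*$. Monotonicity gives $\min(x,1-x)|h(x)|\le\|h\|_1$. Now apply Lemma 2(iii). □

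## C Proof of Theorem 4

We construct the operator $Th(z)=E(h(X)\mid Z=z)$. Five constants $\epsilon,m,\lambda,m',l_0$ are chosen, in this order. They depend only on $(r,a,\mathcal X)$.

**Step 1: A base operator.** With $\varphi$ from the proof of Lemma 2, let
$$T_0h=P_0h+\langle h,\varphi\rangle_2\,\varphi+\epsilon\sum_{l\ge1}2^{-al}Q_lh .$$
By (S1) and $a>1$, we can choose $\epsilon\in(0,1]$ so that the kernel of the last term is bounded by $1/8$. If $r\ge1$ and $a>2$, we also require this kernel to be $1/16$-Lipschitz in $z$. This is possible because the kernel of $Q_l$ is $C_r4^l$-Lipschitz.

Since $\varphi$ lies in the range of $Q_1$, the operator $T_0$ is self-adjoint and commutes with every $P_l$. It satisfies
$$\epsilon|h|_a\le\|T_0h\|_2\le(1+2^a)|h|_a.$$
Set $A=2\max(1/\epsilon,1+2^a)$. This fixes $R$ and $\eta$. Choose $m$ so that the right side of (3) is at most $\eta/2$.

**Step 2: Linking spikes to oscillations.** Let $x_0=1/2$ in the full case and $x_0=x_1/2$ in the trimmed case. For $l\ge l_0$, place $J_l\asymp2^l$ consecutive blocks as in (S4) inside $[0,x_0]$, with associated functions $\psi_{l,p}$. Define
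$$w_l=J_l^{-1/2}\sum_p\psi_{l,p}.$$
Then $w_l$ is in the range of $Q_l$, $\|w_l\|_2=1$, and $\|w_l\|_\infty\lesssim1$. For an integer $m'\ge0$ put
$$i(l)=\lceil l/\kappa\rceil+m',\qquad t_l=\lambda2^{i(l)(a+1/2)}.$$
We have $i(l)\ge l$, and $i(l)$ increases in steps of 1 or 2. Define
$$Mh=\sum_{l\ge l_0}2^{-al}\langle h,w_l\rangle_2\;t_le_{i(l)},\qquad T=T_0(\mathrm{Id}-M).$$

By (2), $|t_le_{i(l)}|_a\le C_r\lambda2^{am}$. Each level appears in at most $m$ of the $e_{i(l)}$, so
$$|Mh|_a^2\le m(C_r\lambda2^{am})^2\sum_l2^{-2al}\langle h,w_l\rangle_2^2\le m(C_r\lambda2^{am})^2|h|_a^2.$$
Choose $\lambda>0$ so that $|Mh|_a\le|h|_a/2$.

Next let
$$v_l=t_le_{i(l)}+2^{al}w_l=v_l^+-v_l^-,\qquad v_l^\pm=t_le_{i(l)}^\pm+2^{al}w_l^\pm\in\mathcal C_{i(l)},$$
where $w_l^\pm$ come from (S3) and satisfy $\|w_l^\pm\|_\infty\le C_r2^l$. We arrange that
$$\sup_{\mathcal X}|v_l^-|+\sup_{\mathcal X}|v_l^+-t_lb_{i(l)}|\le\eta t_l. \tag{8}$$
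The spike terms contribute at most $\eta t_l/2$ by (3). The oscillation terms are handled as follows.

- In the full case they contribute at most $2C_r2^{(a+1)l}$. Since $(a+1/2)/\kappa=a+1$, we have $t_l\ge\lambda2^{m'(a+1/2)}2^{(a+1)l}$. A large enough $m'$ gives (8).
- In the trimmed case $w_l^+$ and $w_l^-$ equal the same constant on $\mathcal X$. We subtract it from both, so that they contribute nothing, and take $m'=0$.

**Step 3: The density.** The function $T_0(t_le_{i(l)})$ lies in $V_{i(l)}$ and has bounded $L^2$ norm. Note that $1/\kappa\le4/3$. By (S1), the $l$th term of the kernel of $T_0M$ is bounded by a multiple of
$$2^{-al}2^{i(l)/2}\lesssim2^{(1-a)l}.$$
For $r\ge1$, its Lipschitz constant in $z$ is $\lesssim2^{-al}2^{3i(l)/2}\lesssim2^{(2-a)l}$.

Choose $l_0>m+1$ so large that the following hold for all $l\ge l_0$:

- $J_l\ge1$, and $b_{i(l)}$ vanishes on $[0,x_0]$.
- The kernel of $T_0M$ is bounded by $1/8$.
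- If $r\ge1$ and $a>2$, that kernel is $1/16$-Lipschitz in $z$.

The kernel of $T$ is then
$$f_{XZ}(x,z)=1+\varphi(x)\varphi(z)+q(x,z),\qquad|q|\le1/4,$$
which lies in $[1/2,3/2]$. Since $T1=1$ and $P_0T=P_0$, it is a density with uniform marginals. For $h\in V_j$,
$$\|h\|_\Omega=\|P_jTh\|_2=\|T_0(h-P_jMh)\|_2.$$
Thus Assumption 2 holds with the constant $A$ of Step 1. This proves part 1.

If $r\ge1$ and $a>2$, then
$$F_{X|Z}(x\mid z)=x-\tfrac12(z-\tfrac12)\,x(1-x)+\int_0^xq(u,z)\,du .$$
The function $q$ is $1/8$-Lipschitz in $z$, and $\int_0^1q(u,z)\,du=0$. The last term therefore has Lipschitz constant in $z$ at most $\min(x,1-x)/8\le x(1-x)/4$. This proves part 2.

**Step 4: Near orthogonality to splines with few increments.** Let $l$ be the largest integer with $i(l)\le j$, and write $v=v_l$ and $v^\pm=v_l^\pm$. Then $2^l\asymp J$ and $t_l\asymp s\le J^{a+1}$. Together with (8), this gives
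$$\|v^\pm\|_\infty\lesssim J^{a+1},\qquad N(v^\pm)\lesssim1. \tag{9}$$

For every $k\ge l_0$ we have $\langle w_l,e_{i(k)}\rangle_2=0$. The reason is that $w_l$ and $b_{i(k)}$ have disjoint supports, and $P_{i(k)-m}w_l$ is either $0$ or $w_l$. As the $w_k$ are orthonormal, it follows that $Mv=t_le_{i(l)}$, and hence
$$Tv=T_0(2^{al}w_l)=\epsilon w_l.$$
Also $\langle w_l,Mf\rangle_2=0$ for all $f$. Therefore $\|v\|_\Omega=\epsilon$ and
$$\langle v,f\rangle_\Omega=\epsilon^22^{-al}\langle w_l,f\rangle_2\qquad\text{for all }f\in V_j .$$

Let $F$ be the span of the constants and some of the $I_{j,p}$. Each $I_{j,p}$ is nonconstant in the interior of at most two of the blocks that define $w_l$. Each $\psi_{l,p}$ integrates to zero. So any $f\in F$ is orthogonal to all but at most $2\dim F$ of the $\psi_{l,p}$, and
$$|\langle w_l,f\rangle_2|\le(2\dim F/J_l)^{1/2}\|Q_lf\|_2.$$
Moreover, $2^{-al}\|Q_lf\|_2\lesssim\|f\|$ and $|\langle v,f\rangle-\langle v,f\rangle_\Omega|\le\omega_n\|v\|_\Omega\|f\|_\Omega$. The $\hat\Omega$-orthogonal projection of $v$ onto $F$ thus satisfies
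$$\|\mathrm{Proj}_Fv\|\lesssim\sqrt{\dim F/J}+\omega_n. \tag{10}$$

**Step 5: The estimator has few increments.** Work on the event (5). Fix $\delta\in(0,1)$, to be chosen below. In this step and the next, implied constants do not depend on $\delta$. Put
$$H=\delta^{a+3/2}\sqrt J,$$
and take $K$ so large that $H\ge1$ and $\delta J\ge1$. We want to show $\Delta\gtrsim H$, so we may assume $\Delta<H$.

For $u\in[0,H]$ define
$$\theta_u=\hat\theta_r+(H-u)v^-+uv^+=\hat\theta_r+Hv^-+uv\in\Theta_R,\qquad h_u=h_{\theta_u}.$$
By (5) and (9), $\mathrm{osc}(\theta_u)\lesssim HJ^{a+1}$. We claim that also $E^*\|h_u\|_\infty\lesssim HJ^{a+1}$.

In the trimmed case, $E^*\|h_u\|_\infty\lesssim sE^*\|\xi\|\le s\sqrt K=J^{a+1}$.

In the full case, the definition of $\Delta$ and (9) give $c(\theta_u)\le N(\theta_u-\hat\theta_r)+\Delta\lesssim H$. The variable $N(h_u)$ is a 1-Lipschitz function of $\xi$, so its variance is at most 1 by the Gaussian Poincaré inequality. Its mean is therefore within 1 of any median, and so is at most $c(\theta_u)+1$. Hence $E^*\|h_u\|_\infty\lesssim sH=HJ^{a+1}$, which proves the claim.

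By (7), $E^*\mathrm{TV}(h_u)\lesssim HJ^{a+1}$. Lemma 4 with $D=\delta J$ now gives
$$E^*\langle\xi,h_u\rangle\lesssim\delta J+(\delta J)^{-a-1/2}HJ^{a+1}=2\delta J .$$

Let $F(y)$ be the span of the smallest face of $\Theta_R$ that contains $\Pi(y)$. It is spanned by the constants and those $I_{j,p}$, $p\ge2$, that have a positive coefficient in $\Pi(y)$. Projection onto a polyhedral cone is piecewise linear, and its derivative at almost every $y$ is $\mathrm{Proj}_{F(y)}$. Stein's identity therefore gives, as in Meyer and Woodroofe (2000),
$$E^*\dim F(\theta_u+\xi)=E^*\langle\xi,h_u\rangle\lesssim\delta J. \tag{11}$$

**Step 6: The estimator hardly moves.** Couple the ends of the path through the same noise:
$$y_0=\hat\theta_r+Hv^-+\xi,\qquad y_1=\hat\theta_r+Hv^++\xi.$$
We integrate the derivative of the Lipschitz map $\Pi$ along the segment from $y_0$ to $y_1$. Fubini's theorem, (10), (11), and Jensen's inequality give
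$$E^*\|\Pi y_1-\Pi y_0\|\le\int_0^HE^*\|\mathrm{Proj}_{F(\theta_u+\xi)}v\|\,du\le CH(\sqrt\delta+\omega_n).$$
Since $N\le\|\cdot\|$, Markov's inequality shows that this coupling satisfies the condition of Lemma 3(ii) with
$$\rho=\frac{2CH(\sqrt\delta+\omega_n)}{1-2\alpha}.$$
By (8), condition (6) holds for $f_0=Hv^-$, $f_1=Hv^+$, and $t=Ht_l\asymp Hs$. Hence
$$2\Delta\ge H\big\{c_1-C_1(\sqrt\delta+\omega_n)\big\},$$
where $c_1,C_1>0$ do not depend on $\delta$.

Choose $\delta$ with $C_1\sqrt\delta\le c_1/4$. Since $\omega_n=o_p(1)$, we conclude that wpa1
$$\Delta\ge\min(1,c_1/4)\,\delta^{a+3/2}\sqrt J.$$
Lemma 3(i) gives $W_r(x)\gtrsim\sqrt J\,se(x)$ for all $x\in\mathcal X$. Theorem 2 gives the reverse inequality, and (1) converts both into the stated ratio. The claims about $\hat\theta_r$ follow from (4). This proves part 3. □
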